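# Lower Bounds for the Newton Conquer Step in Divide-and-Conquer Sparse Inverse Covariance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the divide-and-conquer procedure of Hsieh, Dhillon, Ravikumar and Banerjee for the $\ell_1$ regularized Gaussian MLE in $p$ variables, which starts the Newton method QUIC from a block-diagonal matrix of sub-problem solutions. We show that this warm start can raise the iteration count from $O(\log p)$ to $\Omega(p)$, and that neither a better partition nor a better line search prevents this. We assume exact sub-problem solutions and exact Newton directions, and allow arbitrary step sizes in $(0,1]$. Our first example is a Gaussian model with unequal variances, observed through $O(\log p)$ samples. With high probability, QUIC started at the identity takes $O(\log p)$ iterations, while *every* balanced partition leads to $\Omega(p)$. Our second example has equal variances and gives the same separation for the bisection that minimizes the normalized cut. There the conquer step takes a number of iterations proportional to the weight of the cut, even when its starting point is polynomially closer to the solution than the identity is.

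## 1 Introduction

Let $S$ be the sample covariance matrix of $n$ observations of a $p$-dimensional Gaussian vector. A standard estimator of a sparse inverse covariance matrix is

$$\Theta^*=\arg\min_{\Theta\succ0}f(\Theta),\qquad f(\Theta)=-\log\det\Theta+\operatorname{tr}(S\Theta)+\lambda\|\Theta\|_1. \tag{1}$$

Hsieh, Dhillon, Ravikumar and Banerjee [3] proposed to partition the variables, solve (1) on each cluster, and start QUIC [4] from the resulting block-diagonal matrix $\bar\Theta$. They bound $\|\bar\Theta-\Theta^*\|_F$ in terms of the weight of the cut, choose the partition by normalized cut, and report tenfold speed-ups. Their evidence that a closer starting point saves iterations is experimental. Can it be made a guarantee, perhaps with a better clustering criterion?

The known upper bounds suggest that it can. Tran-Dinh, Kyrillidis and Cevher [8] bound the number of damped proximal Newton iterations by a multiple of the initial objective gap, and $\bar\Theta$ has no larger a gap than any diagonal matrix. Warm starts are known to cause trouble in other settings. They can make the GLASSO algorithm fail along a regularization path [5], and they need care in interior-point methods [9]. Neither result concerns partitions or compares Newton iteration counts for (1).

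In this paper we show that there is no such guarantee for QUIC with exact directions. Theorem 1 gives inputs on which the identity start takes $O(\log p)$ iterations and every balanced partition takes $\Omega(p)$. Theorem 2 gives the same separation on equal-variance data, for the partition that [3] would choose. Both lower bounds hold for all step sizes in $(0,1]$, even ones chosen with knowledge of $\Theta^*$.

The two proofs share one idea. The divide step places $\bar\Theta$ near a curved part of the boundary of the positive definite cone. Moving along this boundary consumes slack quadratically, while Newton steps restore it only linearly. The cold start avoids the costly part of this motion. The idea of making an interior method creep along a boundary appears in Powell's lower bound for Karmarkar's algorithm [6].

Section 2 describes the framework and two lemmas. Section 3 presents the examples, and Section 4 discusses tightness and scope.

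## 2 The Divide and Conquer Framework

We follow the notation of [3]. Given a partition of the nodes, $\bar\Theta$ minimizes $f$ over the corresponding block-diagonal matrices. The matrix $E$ has entries $\max(|S_{ij}|-\lambda,0)$ between clusters and zero within them. The normalized cut is taken in the graph $S^\lambda$ with weights $\max(|S_{ij}|-\lambda,0)^2$, $i\ne j$. We write $G(\Theta)=f(\Theta)-f(\Theta^*)$ for the objective gap.

At a point $\Theta\succ0$ with $W=\Theta^{-1}$, the Newton direction is

$$D=\arg\min_{D=D^T}\ \operatorname{tr}((S-W)D)+\tfrac12\operatorname{tr}(WDWD)+\lambda\|\Theta+D\|_1. \tag{2}$$

A **run** is any sequence $\Theta_{k+1}=\Theta_k+\alpha_kD_k\succ0$ with $\alpha_k\in(0,1]$. QUIC is the run that takes the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ for which $\Theta+\alpha D\succ0$ and

$$f(\Theta+\alpha D)\le f(\Theta)+\sigma\alpha\delta,\qquad \delta=\operatorname{tr}((S-W)D)+\lambda\|\Theta+D\|_1-\lambda\|\Theta\|_1 .$$

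The parameters $\beta\in(0,1)$ and $\sigma\in(0,1/2)$ are fixed, and our constants may depend on them. Accuracy $\epsilon\in(0,1/4)$ means $G\le\epsilon$.

QUIC also freezes the entries with $\Theta_{ij}=0$ and $|S_{ij}-W_{ij}|\le\lambda$. This does not affect our examples. There, $D_{ij}\neq0$ and $\Theta_{ij}=0$ occur together only when $|S_{ij}|>\lambda$ and $i,j$ lie in different components of the graph of $\Theta$, so that $W_{ij}=0$.

### 2.1 Following a run

Let $Z_{ii}=1$. For $i\ne j$, let $Z_{ij}=-\operatorname{sign}S_{ij}$ if $|S_{ij}|>\lambda$, and $Z_{ij}=0$ otherwise. Let $\mathcal L$ be the space of symmetric matrices that vanish wherever $Z$ does, and let $\mathcal C=\{\Theta\in\mathcal L: Z_{ij}\Theta_{ij}\ge0\ \forall i,j\}$. On $\mathcal C$, the objective equals the smooth function

$$F(\Theta)=\operatorname{tr}((S+\lambda Z)\Theta)-\log\det\Theta .$$

This reduction is used for the optimum in [2, 10]. We need it at every iterate.

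Call a symmetric $V$ *admissible* if $|V_{ij}-S_{ij}|\le\lambda$ everywhere and $V=S+\lambda Z$ on the support of $Z$. Call a positive definite $\Theta\in\mathcal C$ *certified* if $2\Theta-\Theta V\Theta\in\mathcal C$ for some admissible $V$.

**Lemma 1.** *At a certified point, $D=\Theta-\Theta V\Theta$, and this is also the ordinary Newton direction of $F$ on $\mathcal L$. Let $d_i$ be the eigenvalues of $WD$ and let $\nu^2=\sum d_i^2$. Then $\delta=-\nu^2$, and for feasible $\alpha\in(0,1]$,*

$$f(\Theta+\alpha D)-f(\Theta)=-\alpha\nu^2+\sum_i\big(\alpha d_i-\log(1+\alpha d_i)\big). \tag{3}$$

*QUIC takes the unit step if all $d_i\ge-\sigma'$, where $\sigma'=(1-2\sigma)/(2-2\sigma)$.*

*Proof.* At this $D$, the smooth part of (2) has gradient $S-W+WDW=S-V$. The matrix $(V-S)/\lambda$ is a subgradient of $\|\cdot\|_1$ at $\Theta+D\in\mathcal C$, so $D$ solves (2). Also, $S+\lambda Z-V$ is orthogonal to $\mathcal L$, which is the Newton equation for $F$.

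The segment from $\Theta$ to $\Theta+D$ lies in $\mathcal C$. This gives $\delta=\operatorname{tr}((V-W)D)=-\nu^2$ and (3). Finally, $d-\log(1+d)\le d^2/(2-2\sigma')=(1-\sigma)d^2$ for $d\ge-\sigma'$. □

Newton's method with backtracking minimizes a closed, strictly convex, self-concordant function that is bounded below in $O(\text{initial gap}+\log\log(1/\epsilon))$ iterations [1, §9.6.4]. So if $\Theta^*$ and all iterates are certified, QUIC reaches accuracy $\epsilon$ within

$$O\big(G(\Theta_0)+\log\log(1/\epsilon)\big) \tag{4}$$

iterations. Our lower bounds come from the next lemma, in which $\zeta_k$ measures slack and $\tau_k$ measures progress.

**Lemma 2.** *Let $\zeta_k\in(0,1]$, $\tau_k\ge0$ and $T_k=\sum_{j<k}\tau_j$. Suppose that $\zeta_{k+1}\le\zeta_k+3\tau_k-Q\tau_k^2$ whenever $T_k\le1/8$. Then $T_k\le1/8$ for all $k\le Q/88$.*

*Proof.* Let $k$ be the first index with $T_k>1/8$, if there is one. Summing the hypothesis and applying Cauchy–Schwarz gives $QT_k^2/k\le Q\sum_{j<k}\tau_j^2\le1+3T_k$. Hence $k\ge QT_k^2/(1+3T_k)>Q/88$. □

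## 3 Main Results: Slow Warm Starts

### 3.1 A lower bound for every partition

Number the nodes $0,\dots,p-1$. Let $\lambda=1/(4p^2)$, and suppose that for all distinct $i,j\ge1$,

$$0.8\le S_{00}\le0.95,\qquad \tfrac15\le pS_{0i}\le\tfrac14,\qquad 1\le p^2S_{ii}\le\tfrac54,\qquad p^2|S_{ij}|\le\tfrac18. \tag{5}$$

Such matrices arise from a star-shaped graphical model. Take $x_0\sim\mathcal N(0,0.9)$ and $x_i=(x_0/4+\varepsilon_i)/p$, with independent standard normal $\varepsilon_i$. The population values of the four quantities in (5) satisfy the bounds with margin at least $0.025$. Each sample value deviates by that much with probability $O(e^{-cn})$ [7, Lemma 1]. By a union bound, (5) holds with probability at least $1-1/p$ once $n\ge C\log p$.

**Theorem 1.** *Let $p$ be sufficiently large, let $\lambda=1/(4p^2)$, and let $S\succeq0$ satisfy (5).*

*(a) QUIC started at $I$ reaches accuracy $\epsilon$ in $O(\log p+\log\log(1/\epsilon))$ iterations.*

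*(b) Take any partition, and let $N$ be the number of nodes outside the cluster of node $0$. Every run started at $\bar\Theta$ has $G(\Theta_k)\ge\frac34G(\bar\Theta)$ for all $k\le N/12000$. Moreover, $G(\bar\Theta)$ has order $N$.*

In particular, the conquer step needs $\Omega(p)$ iterations whenever the largest cluster misses a constant fraction of the nodes.

*Proof.* Put $w_i=S_{ii}+\lambda$. For $i\ge1$, put $g_i=S_{0i}-\lambda$, $a_i^*=g_i/w_0$ and $v_i=w_i-g_i^2/w_0$. For $p\ge10$ and $i,j\ge1$, (5) gives

$$0.8\le w_0\le1,\qquad pg_i\ge0.175,\qquad g_ig_j/w_0\le\lambda/2,\qquad 1\le p^2v_i\le p^2w_i\le1.5. \tag{6}$$

**The recursion.** The graph of $Z$ is a star. Each positive definite $\Theta\in\mathcal L$ can therefore be written as

$$x^T\Theta x=zx_0^2+\sum_{i\ge1}b_i(x_i-a_ix_0)^2,\qquad z,b_i>0 .$$

Equivalently, $\Theta=L^TBL$, where $B=\operatorname{diag}(z,b)$, $(Lx)_0=x_0$ and $(Lx)_i=x_i-a_ix_0$. Set $\zeta=w_0z$, $r_i=a_i^*-a_i$ and $h_i=v_i+w_0r_i^2$. Consider the region

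$$\zeta\le1,\qquad 0\le r_i\le a_i^*,\qquad b_ih_i\le1. \tag{7}$$

Let $H$ be symmetric, with $H_{00}=w_0$, $H_{0i}=w_0r_i$, $H_{ii}=h_i$ and all other entries zero. Then $V=L^{-1}HL^{-T}$ has entries

$$V_{00}=w_0,\qquad V_{0i}=g_i,\qquad V_{ii}=w_i,\qquad V_{ij}=w_0(a_i^*a_j^*-r_ir_j).$$

In the region (7) we have $V_{ij}\in[0,\lambda/2]$. Since $|S_{ij}|\le\lambda/2$, the matrix $V$ is admissible.

The quadratic form of $2\Theta-\Theta V\Theta=L^T(2B-BHB)L$ is

$$z(2-\zeta)x_0^2+\sum_ib_i(2-b_ih_i)(x_i-a_ix_0)^2-2\zeta\sum_ib_ir_ix_0(x_i-a_ix_0).$$

This matrix lies in $\mathcal L$, has positive diagonal, and has nonpositive entries $(0,i)$. So every point of (7) is certified.

Completing the square shows that a step of size $\alpha$ leads to

$$b_i'=\frac{b_i}{\theta_i},\qquad r_i'=(1-\alpha\zeta\theta_i)r_i,\qquad \zeta'=\zeta+\alpha\zeta(1-\zeta)-\alpha^2\zeta^2\sum_i\theta_iw_0b_ir_i^2, \tag{8}$$

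where $\theta_i=1/(1+\alpha(1-b_ih_i))\in[\frac12,1]$. We have $h_i'\le h_i$, and $x(1+\alpha(1-x))\le1$ for $x\in[0,1]$. Hence no run leaves (7).

At $\zeta=1$, $r_i=0$, $b_i=1/v_i$ we get $D=0$, so this point is $\Theta^*$. Let $\omega(x)=x-1-\log x\ge0$ and $P=\sum_iw_0b_ir_i^2$. From $F=\operatorname{tr}(HB)-\log\det B$ we obtain

$$G=\omega(\zeta)+\sum_i\omega(b_iv_i)+P=\omega(\zeta)+\sum_i\omega(b_ih_i)+\sum_i\log\Big(1+\frac{w_0r_i^2}{v_i}\Big). \tag{9}$$

**The cold start.** The identity lies in (7), with $\zeta\ge3/4$ and $P\le1/p$. Suppose an iterate satisfies these two bounds. The $d_i$ are the eigenvalues of $I-B^{1/2}HB^{1/2}$. This matrix has nonnegative diagonal, and its off-diagonal part has spectral norm $\sqrt{\zeta P}\le p^{-1/2}$. So QUIC takes the unit step, and (8) gives

$$1-\zeta'\le(1-\zeta)^2+P\le\tfrac14,\qquad P'\le P\max_{1/2\le\theta\le1}\frac{(1-\zeta\theta)^2}{\theta}\le\tfrac{25}{32}P .$$

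Both bounds therefore persist.

The numbers $u_i=b_iv_i\le1$ start at $p^{-2}$ or more and satisfy $u_i'\ge u_i(2-u_i-1/p)$. While $u_i\le1/2$, it grows by a factor of at least $4/3$. Afterwards, $1-u_i'\le(1-u_i)/2+1/p$. After $O(\log p)$ steps all $u_i\ge1-3/p$, so $G=O(1)$ by (9). Now (4) proves (a).

**The warm start.** Let $U$ be the set of nodes outside the cluster of $0$. The computation of $\Theta^*$ also applies to that cluster. The other clusters have no off-diagonal entry above the threshold, so their solutions are diagonal. Thus $\bar\Theta$ has $\zeta=1$ and all $b_ih_i=1$, with $r_i=a_i^*$ on $U$ and $r_i=0$ elsewhere. It lies in (7), and by (6) and (9), $G(\bar\Theta)=\sum_{i\in U}\log(w_i/v_i)$ has order $N$.

Let $\tau_k=\alpha_k\zeta_k$. While $T_k\le1/8$, (8) gives $r_i\ge\frac78a_i^*$ and $b_i\ge1/w_i$ for $i\in U$. Hence

$$\sum_i\theta_iw_0b_ir_i^2\ge N\cdot\frac12\cdot\frac{49}{64}\cdot\frac{0.175^2}{1.5}\ge\frac N{130}.$$

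Lemma 2 applies with $Q=N/130$, so $r_i\ge\frac78a_i^*$ on $U$ for all $k\le N/12000$. The last expression in (9) and concavity of the logarithm give $G(\Theta_k)\ge\frac{49}{64}G(\bar\Theta)$. □

The hierarchical procedure of [3, §2.1] does not avoid this bound, even with unbalanced merges.

**Corollary 1.** *In the setting of Theorem 1, take any hierarchy whose bottom clusters have at most $p/2$ nodes. Its conquer steps spend $\Omega(p)$ iterations in total on problems of dimension greater than $p/2$.*

*Proof.* The proof of (b) applies to each principal submatrix containing node $0$. A merge that adds $N$ nodes to the cluster of $0$ therefore takes more than $N/12000$ iterations. The merges that leave this cluster with more than $p/2$ nodes add at least $p/2$ nodes in total. □

### 3.2 A lower bound for the normalized cut partition

In Theorem 1, the identity benefits from the unequal variances. We next take $S_{ii}+\lambda=1$, so that $I$ is the best diagonal matrix. We also give the data the pronounced cluster structure for which [3] was designed.

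**Theorem 2.** *There are constants $c,C,\phi_0>0$ with the following property. Let $p$ be a sufficiently large multiple of $4$, let $0<\phi\le\phi_0$, and let $\lambda=1/5$. There is an $S\succ0$ with all $S_{ii}=4/5$ such that:*

*(a) The two-way normalized cut of $S^\lambda$ has a unique minimizer, a bisection that spectral clustering recovers exactly. For this partition,*
$$cp\phi^2\le\|E\|_F^2\le Cp\phi^2,\qquad \|\bar\Theta-\Theta^*\|_F\le\phi\,\|I-\Theta^*\|_F .$$

*(b) QUIC started at $I$ reaches accuracy $\epsilon$ in $O(\log p+\log\log(1/\epsilon))$ iterations.*

*(c) Every run started at $\bar\Theta$ has $G(\Theta_k)\ge\frac13G(\bar\Theta)$ for all $k\le c\|E\|_F^2$. QUIC started at $\bar\Theta$ reaches accuracy $\epsilon$ in $O(\|E\|_F^2+\log\log(1/\epsilon))$ iterations.*

Constant $\phi$ gives $\Omega(p)$ iterations. With $\phi=p^{-0.01}$, the warm start is at least $p^{0.01}$ times closer than $I$ and still needs $\Omega(p^{0.98})$ iterations.

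*Proof.* **The construction.** Write $p=4(m+1)$ and form four groups of $m+1$ nodes. Let

$$M_1=\begin{bmatrix}0&1&0&0\\1&0&0&0\\0&0&0&-1\\0&0&-1&0\end{bmatrix},\qquad M_2=\begin{bmatrix}0&0&1&0\\0&0&0&1\\1&0&0&0\\0&1&0&0\end{bmatrix},\qquad M(t)=t_1M_1+t_2M_2 .$$

The two matrices anticommute, so $M(t)^2=|t|^2I$.

Fix a sufficiently small $\mu_0>0$, depending on $\sigma$, and set $\phi_0=\beta\mu_0/2$. For large $m$, choose $\mu\in[\phi_0,\mu_0]$ so that $m\mu+\frac14$ is a power of $1/\beta$. Below, terms $O(\mu^j)$ have absolute constants, and $m$ is large enough for them to absorb terms of order $1/m$.

With $J$ the all-ones matrix and $\rho=(\mu+\mu^2)(\cos\phi,\sin\phi)$, define

$$S=I_4\otimes\big((1-\mu-2\lambda)I+(\mu+\lambda)J\big)+M(\rho_1+\lambda,\rho_2+\lambda)\otimes I .$$

Its least eigenvalue is at least $1-(2+\sqrt2)\lambda-O(\mu)>0$. Our analysis of the cold start will also apply with $(\rho_1,0)$ in place of $\rho$, and we use this to locate $\bar\Theta$.

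**The partition.** The graph $S^\lambda$ is regular. On vectors that are constant within groups, its Laplacian has eigenvalues $0,2\rho_2^2,2\rho_1^2,2|\rho|^2$. All other eigenvalues are at least $(m+1)\mu^2$. The second eigenvalue is therefore simple, with eigenvector $(1,1,-1,-1)\otimes\mathbf 1$.

A normalized cut is proportional to the Rayleigh quotient of its centered indicator. So the unique minimizer separates groups $1,2$ from groups $3,4$, and the second eigenvector identifies it. For this partition, $\|E\|_F^2=p\rho_2^2$.

**The recursion.** Let $\Pi=J/(m+1)$ and $K=1+m\mu$. The iterates will have the form

$$\Theta=(aI_4-M(t))\otimes(I-\Pi)+(yI_4-M(t))\otimes\Pi . \tag{10}$$

This matrix lies in $\mathcal C$ if $0<y\le a$ and $t_1,t_2\ge0$, with $t_2=0$ when $\rho_2=0$.

Write $t=re$ with $|e|=1$, and put $z=y-r$ and $w=y+r$. The eigenvalues of $\Theta$ are $a-r$, $a+r$, $z$ and $w$. Subscripts $\parallel$ and $\perp$ denote coordinates in the basis $e,e^\perp$, and $\psi$ is the angle from $e$ to $\rho$. On $\mathcal C$, the objective depends on $e$ only through the term

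$$-p\,\rho\cdot t=-p|\rho|r\cos\psi . \tag{11}$$

Let $R=I_4\otimes((1-\mu)I+\mu J)+M(\rho)\otimes I$. For $|\xi|\le\lambda$, the matrix $V=R+M(\xi)\otimes(J-I)$ is admissible. Its blocks on $I-\Pi$ and $\Pi$ are $(1-\mu)I+M(\rho-\xi)$ and $KI+M(\rho+m\xi)$. We choose $\xi$ so that $2\Theta-\Theta V\Theta$ again has the form (10), with parameters $a^+$, $y^+$ and $t^+=r^+e+he^\perp$.

For the perpendicular part, use $(aI-M(t))M(e^\perp)(aI-M(t))=(a^2-r^2)M(e^\perp)$. Equating the two blocks gives

$$\xi_\perp=\rho_\perp\frac{a^2-r^2-zw}{a^2-r^2+mzw},\qquad h=\frac{(m+1)zw\,\rho_\perp}{1+mzw/(a^2-r^2)} . \tag{12}$$

For the parallel part, put $g=\rho_\parallel-\xi_\parallel$ and $\gamma=((m+1)\rho_\parallel-K)/m$. With $z^+=y^+-r^+$ and $w^+=y^++r^+$, the two blocks give

$$\begin{aligned}a^+&=2a-(1-\mu)(a^2+r^2)+2arg,& r^+&=2r\big(1-(1-\mu)a\big)+(a^2+r^2)g,\\ z^+&=2z-z^2\big(2K+m(\gamma-g)\big),& w^+&=2w+w^2m(\gamma-g).\end{aligned} \tag{13}$$

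The requirement $w^+-z^+=2r^+$ determines

$$g=\frac{m(y^2+r^2)\gamma+Kz^2+2(1-\mu)ar}{m(y^2+r^2)+a^2+r^2}. \tag{14}$$

Let $\eta=\sqrt\mu$ and $\hat z=2m\mu z$. Let $\mathcal R$ consist of the matrices (10) that satisfy

$$|a-1|\le2\mu,\qquad 0<r<y\le(1+\eta)\mu^2,\qquad \hat z\le1+\eta,$$

and for which either $\psi=0$, or both $|\psi|\le\phi$ and $r\ge(1-\eta)\mu^2$. We measure slack by $\zeta=mzw/(2\mu)$, which is at most $(1+\eta)^2/2$ on $\mathcal R$.

**Lemma 3.** *Every point of $\mathcal R$ is certified, and no run leaves $\mathcal R$. On $\mathcal R$:*

*(i) $a^+=1+\mu+O(\mu^2)$ and $\hat z^+=\hat z\big(2-\hat z(1+O(\mu))\big)$.*

*(ii) If $r\le\mu^2/4$, then $r^+\ge2r$ and $w^+\ge2w$. Otherwise $r^+=\mu^2+O(\mu^3)$.*

*(iii) $h=2\mu^2\zeta\psi(1+O(\mu))$, and a step of size $\alpha$ turns $e$ toward $\rho$ by at most $3\alpha\zeta|\psi|$.*

*Proof.* Since $|\psi|\le\mu$, we have $\gamma=\mu^2+O(\mu^3)$. Equation (14) shows that $g>0$ and

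$$g-\gamma=\frac{Kz^2+2(1-\mu)ar-\gamma(a^2+r^2)}{m(y^2+r^2)+a^2+r^2}.$$

Here $Kz^2\to0$ as $m\to\infty$, uniformly on $\mathcal R$. If $r\le\mu^2/4$, the numerator is negative. Otherwise the denominator is at least $m\mu^4/16$, so $g-\gamma\to0$ uniformly. In both cases $0<g\le\mu^2+O(\mu^3)$.

Substituting in (13) gives (i) and $r^+=g+O(\mu^3)$. When $g<\gamma$, we also have $w^+\ge2w$ and $z^+\le2z$, hence $r^+\ge2r$. This proves (ii). It follows that

$$r^+>0,\qquad 0<\hat z^+\le1+O(\mu),\qquad 0<y^+\le\mu^2+O(\mu^3). \tag{15}$$

Write $x_\alpha=(1-\alpha)x+\alpha x^+$. A step leads to the parameters $a_\alpha$, $y_\alpha$ and $t'=r_\alpha e+\alpha he^\perp$. Thus

$$r'\ge r_\alpha,\qquad z'\le z_\alpha,\qquad z'w'=z_\alpha w_\alpha-\alpha^2h^2 . \tag{16}$$

The estimate for $h$ follows from (12) and $mzw=O(\mu)$. If $\psi=0$, then $h=0$. Otherwise $r_\alpha\ge(1-\eta)\mu^2$, and $e$ turns by at most $\alpha|h|/r_\alpha\le3\alpha\zeta|\psi|\le2|\psi|$. This proves (iii) and shows that $|\psi|$ does not increase. Together with (i), (15) and (16), it shows that runs stay in $\mathcal R$.

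The same angle bound at $\alpha=1$ puts the angle of $t^+$ in $[0,2\phi]$. As $0<y^+<a^+$, we get $2\Theta-\Theta V\Theta\in\mathcal C$. Finally, $|\xi_\parallel|$ and $|\xi_\perp|$ are at most $|\rho|$, so $V$ is admissible. □

**The cold start.** The identity is certified by $V=R$, so $D=I-R$. A step of size $\alpha$ gives $a=1+\alpha\mu$, $y=1-\alpha m\mu$ and $t=\alpha\rho$.

By the choice of $\mu$, one of QUIC's trial steps is $\alpha=1/(m\mu+\frac14)$, for which $y=\alpha/4$. Every larger trial step has $y<0$. At this $\alpha$, the sum in (3) is $O(\log m)$, whereas $\alpha\nu^2\ge3m\mu$, so the step is accepted. The new point lies in $\mathcal R$, with $\psi=0$, $r\ge1/(2m)$ and $\hat z\in[\frac14,\frac12]$.

From then on $h=0$, so all iterates commute and the $d_i$ are the relative changes of the four eigenvalues. By Lemma 3, each is at least $-O(\eta)$. QUIC therefore takes unit steps. The bound $\hat z\ge1/4$ persists, and $r$ at least doubles until it exceeds $\mu^2/4$. After $O(\log m)$ steps, the iterates stay in the compact set

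$$\mathcal R_0=\{\Theta\in\mathcal R:\ \psi=0,\ r\ge(1-\eta)\mu^2,\ \hat z\ge\tfrac14\}.$$

Each step decreases $f$ by at least $\sigma\nu^2$, so $\nu\to0$. Every limit point has $D=0$, and hence $\Theta^*\in\mathcal R_0$.

For $\Theta\in\mathcal R_0$, comparing eigenvalues gives $\Theta^*\preceq5\Theta$. On the segment between them, the Hessian of $F$ is at least $1/25$ times its value at $\Theta$. So $G(\Theta)\le\frac{25}2\nu^2$, and $G$ decreases geometrically. Since $G(I)=O(p)$ by (17) below, it reaches $1$ in $O(\log p)$ further steps. Now (4) proves (b).

**The warm start.** Apply the cold-start argument with $(\rho_1,0)$ in place of $\rho$. This leaves $f$ unchanged on block-diagonal matrices. The resulting optimum has $t_2=0$, so it is block-diagonal and equals $\bar\Theta$. For the original instance, therefore, $\bar\Theta\in\mathcal R$ with $\psi=\phi$ and $r\ge(1-\eta)\mu^2$.

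Take any run from $\bar\Theta$, and let $\tau_k=\alpha_k\zeta_k$. Along it, $r\ge(1-\eta)\mu^2$, $z^+\le2z$ and $w^+\le2y^+\le2w$. While $T_k\le1/8$, Lemma 3(iii) gives $\psi\ge\frac58\phi$ and $h\ge\mu^2\zeta\phi$. By (16),

$$\zeta_{k+1}\le(1+\alpha_k)^2\zeta_k-\frac m{2\mu}\alpha_k^2h^2\le\zeta_k+3\tau_k-\tfrac12m\mu^3\phi^2\tau_k^2 .$$

Lemma 2 shows that $\psi_k\ge\frac58\phi$ for all $k\le m\mu^3\phi^2/176$. This number has order $\|E\|_F^2$.

To compare gaps, we rotate $t$ and use (11). Aligning $t_k$ with $\rho$ shows that

$$G(\Theta_k)\ge p|\rho|r_k(1-\cos\psi_k).$$

Rotating $t^*$ onto the first axis produces a block-diagonal matrix, so

$$G(\bar\Theta)\le p|\rho|r^*(1-\cos\phi)\le p\mu^3\phi^2 .$$

For the values of $k$ above, $G(\Theta_k)/G(\bar\Theta)\ge\frac{25}{64}-O(\eta)>\frac13$. The upper bound on $G(\bar\Theta)$ and (4) complete (c).

Finally, $\bar\Theta,\Theta^*\preceq2I$, so strong convexity gives $\|\bar\Theta-\Theta^*\|_F^2\le8G(\bar\Theta)\le8p\mu^3\phi^2$. By Lemma 3(i), $\Theta^*$ has $4m$ eigenvalues of the form $1+\mu+O(\mu^2)$, so $\|I-\Theta^*\|_F^2\ge p\mu^2/2$. For $\mu\le1/16$ this completes (a). □

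## 4 Tightness and Scope

For any $S\succeq0$, the best diagonal matrix has objective value $p+\sum_i\log(S_{ii}+\lambda)$. Also, $f(\Theta)\ge\lambda\operatorname{tr}\Theta-\log\det\Theta\ge p+p\log\lambda$. So every partition, including the partition into singletons, satisfies

$$G(\bar\Theta)\le\sum_i\log(1+S_{ii}/\lambda). \tag{17}$$

The run with step sizes $1/(1+\nu)$ reaches its region of quadratic convergence within $O(1+G(\Theta_0))$ iterations [8]. Hence the order $p$ in Theorem 2 is the largest lower bound that can hold for all runs when $S_{ii}/\lambda$ is bounded. On the inputs of Theorem 1, (4) shows that the order $N$ is also exact.

Our results count outer iterations with exact directions. They do not cover truncated inner solvers or other base solvers. When $S_{ii}+\lambda=1$, a separation for all partitions is impossible, because the singleton partition returns $I$. We leave open whether it can hold in that case for all bisections.

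## References

[1] S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

[2] S. Fattahi and S. Sojoudi. Graphical lasso and thresholding: Equivalence and closed-form solutions. *Journal of Machine Learning Research*, 20, 2019.

[3] C.-J. Hsieh, I. S. Dhillon, P. Ravikumar, and A. Banerjee. A divide-and-conquer procedure for sparse inverse covariance estimation. In *NIPS*, 2012.

[4] C.-J. Hsieh, M. A. Sustik, I. S. Dhillon, and P. Ravikumar. QUIC: Quadratic approximation for sparse inverse covariance estimation. *Journal of Machine Learning Research*, 15:2911–2947, 2014.

[5] R. Mazumder and T. Hastie. The graphical lasso: New insights and alternatives. *Electronic Journal of Statistics*, 6, 2012.

[6] M. J. D. Powell. On the number of iterations of Karmarkar's algorithm for linear programming. *Mathematical Programming*, 62, 1993.

[7] P. Ravikumar, M. J. Wainwright, G. Raskutti, and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5, 2011.

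[8] Q. Tran-Dinh, A. Kyrillidis, and V. Cevher. A proximal Newton framework for composite minimization: Graph learning without Cholesky decompositions and matrix inversions. In *ICML*, 2013.

[9] E. A. Yildirim and S. J. Wright. Warm-start strategies in interior-point methods for linear programming. *SIAM Journal on Optimization*, 12, 2002.

[10] R. Y. Zhang, S. Fattahi, and S. Sojoudi. Large-scale sparse inverse covariance estimation via thresholding and max-det matrix completion. In *ICML*, 2018.
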